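# Minimax observation-driven scheduling for remote estimation of two sources with equal variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler sees two real measurements and forwards one of them, with its index, to a remote estimator that must reconstruct both. We ask how hard this task can be for a zero-mean source of given covariance, and which policy is best when nothing else is known about the source. For uncorrelated measurements of common variance $\sigma^2$, the supremum of the globally optimal mean-squared error is exactly $2(1-1/\vartheta)\sigma^2\approx0.4417\sigma^2$, where $\vartheta=1+\cos\vartheta$. The Gaussian source is strictly easier. One explicit piecewise linear policy, whose slope is drawn from shared randomness, guarantees this error for all such sources. For equal variances and any correlation, randomized piecewise linear policies remain minimax among all measurable policies. They are not minimax for uncorrelated measurements with sufficiently unequal variances. No deterministic policy has a better worst case than open-loop scheduling. We also find the sharp worst-case ratio of error to source energy for two vector measurements of a common dimension $d\ge3$.

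## I. Introduction

When two sensors share a link that carries one packet at a time, one of their measurements has to be discarded. A scheduler that reads both can discard the one that the receiver will guess more accurately. Its choice then carries information of its own. This signaling makes the joint design of the scheduler and the estimator a non-convex team problem.

Vasconcelos and Mitra [1] introduced this problem for Gaussian sources. They found person-by-person optimal policies, optimized over piecewise linear estimators, and measured the gain over open-loop scheduling. In rate-distortion theory, a Gaussian analysis is also a worst-case analysis: no source of the same variance is harder, and Gaussian codebooks keep their performance on other sources [5]. It is natural to ask what the counterpart is here. *How hard can a source of given covariance be to schedule, and can a single policy guarantee the corresponding error?*

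We answer these questions for equal variances. The worst case is approached by sources whose energy is spread evenly over many orders of magnitude. For such sources the size of the received value is of no use in choosing the slope of the estimator. This allows us to prove lower bounds against all measurable policies, despite the lack of convexity.

Work following [1] established global optimality for independent symmetric unimodal sources in a different network, where each estimator sees only the packets of its own sensor [2]. Unknown distributions were treated in [3] by computing locally optimal policies from samples. For the network of [1], Vasconcelos and Zhang [4] report that the global optimum is unknown even for Gaussian sources, and give numerical evidence in favor of nonlinear estimators. Minimax remote estimation with a single sensor is studied in [6].

The best distribution-free guarantee for our problem that we know of is the elementary one used in gradient sparsification [7]: keeping the larger of two coordinates loses at most $1/2$ of the energy. We replace $1/2$ by the sharp constant $0.2208\ldots$, with the same packet. The closest work in spirit is that of Ben Basat, Mitzenmacher and Vargaftik [8], who use shared randomness to lower the worst-case error of describing a bounded number by one bit. One of their random thresholds is uniform on an interval with atoms at the ends, a shape that reappears below.

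Three classical ideas enter the proofs. Our two estimators make opposite guesses, as the players do in the two-player hat puzzle [9]. Our lower bound starts from the Lagrangian bound for facility location [10]. Averaging over scales is the Hunt–Stein device of invariant decision theory [11].

### A. Contributions and Organization

- For uncorrelated measurements with equal variances, we find the exact worst-case cost, a minimax randomized policy, and a sequence of sources that approaches the worst case (Theorem 1).
- For equal variances and any correlation, we prove that randomized piecewise linear policies are minimax (Theorem 2). Their guaranteed relative gain over open-loop scheduling vanishes logarithmically as the correlation tends to one, and we find the constant (Theorem 3).
- For every positive definite covariance, we show that no deterministic policy guarantees any gain over open-loop scheduling (Theorem 4).
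- For uncorrelated measurements with sufficiently unequal variances, we show that nonlinear estimators strictly improve the worst case (Theorem 5).
- We find the sharp distribution-free constant for two vector measurements of dimension $d\ge3$ (Theorem 6).

Section II formulates the problem and Section III states the two main theorems, which are proved in Sections IV and V. Sections VI and VII examine the roles of shared randomness and of equal variances. Section VIII treats vector measurements, and Section IX lists what remains open.

### B. Notation

Probability and expectation are written $\mathbf P$ and $\mathbf E$. The Euclidean norm is $\|\cdot\|$, the unit mass at $t$ is $\delta_t$, and $t_+=\max\{t,0\}$. A random vector $Z=(Z_1,Z_2)$ is *exchangeable* if $(Z_2,Z_1)$ has the same law as $Z$. Sets of probability measures carry the topology of weak convergence.

## II. Problem formulation

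Let $\Sigma$ be a positive definite $2\times2$ matrix with variances $\sigma_1^2,\sigma_2^2$ and correlation coefficient $\rho\in(-1,1)$. Let $\mathbb S(\Sigma)$ be the set of all laws on $\mathbb R^2$ with mean zero and covariance $\Sigma$. The measurements $X=(X_1,X_2)$ have a law $P\in\mathbb S(\Sigma)$. They need not be independent when $\rho=0$.

The scheduler observes $X$, selects $U\in\{1,2\}$, and sends $(U,X_U)$. The estimator outputs $\hat X$, and the loss is $\|X-\hat X\|^2$.

As in [1, Lemmas 2 and 3], the estimator should reproduce the value it receives, and the scheduler should choose the smaller error. Both changes reduce the loss pointwise, so they do not require knowledge of $P$. A *policy* is therefore a pair $\eta=(\eta_1,\eta_2)$ of Borel functions on $\mathbb R$, with loss
$$\mathcal L_\eta(x)=\min\big\{(x_1-\eta_1(x_2))^2,\ (x_2-\eta_2(x_1))^2\big\}.$$
Its cost is $\mathcal J(\eta,P)=\mathbf E[\mathcal L_\eta(X)]$, and the globally optimal cost is $\mathcal J^\star(P)=\inf_\eta\mathcal J(\eta,P)$.

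The *piecewise linear* policy with slopes $a\in\mathbb R^2$ has $\eta_i(\xi)=a_i\xi$. Its loss is $\mathcal L_a(x)=\min\{e_1(x;a_1),e_2(x;a_2)\}$, where
$$e_1(x;t)=(x_1-tx_2)^2,\qquad e_2(x;t)=(x_2-tx_1)^2.$$
A *randomized* policy is a jointly measurable family $\eta^\omega$, where $\omega$ is independent of $X$ and known to both the scheduler and the estimator. Its cost is averaged over $\omega$.

**Problem 1.** Given $\Sigma$, find the worst-case optimal cost
$$\mathcal W(\Sigma)=\sup_{P\in\mathbb S(\Sigma)}\mathcal J^\star(P),$$
and decide whether one policy has cost at most $\mathcal W(\Sigma)$ for every $P\in\mathbb S(\Sigma)$.

### A. Notions of optimality

In the definition of $\mathcal W$ the designer knows $P$. A designer who knows only $\Sigma$ judges a policy by the supremum of its cost over $\mathbb S(\Sigma)$. We denote the infimum of this supremum by

1. $\mathcal V^{\rm rand}(\Sigma)$ over all randomized policies;
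2. $\mathcal V^{\rm lin}(\Sigma)$ over randomized piecewise linear policies;
3. $\mathcal V^{\rm det}(\Sigma)$ over all deterministic policies.

A policy is *minimax* if it attains $\mathcal V^{\rm rand}(\Sigma)$.

Open-loop scheduling always sends the measurement of larger variance and estimates the other by linear regression. For every $P\in\mathbb S(\Sigma)$ it costs
$$\mathcal J^{\rm open}(\Sigma)=(1-\rho^2)\min\{\sigma_1^2,\sigma_2^2\}.$$
The definitions give
$$\mathcal W\le\mathcal V^{\rm rand}\le\mathcal V^{\rm lin}\le\mathcal J^{\rm open},\qquad \mathcal V^{\rm rand}\le\mathcal V^{\rm det}\le\mathcal J^{\rm open}.\tag{1}$$

## III. Main results

Let $\vartheta\in(1,\pi/2)$ be the unique solution of $\vartheta=1+\cos\vartheta$, so that $\vartheta=1.2834\ldots$. Put
$$A=\frac\vartheta2,\qquad c^\star=1-\frac1\vartheta=0.2208\ldots$$

**Definition 1 (pinwheel policy).** The pinwheel policy of angle $\alpha\in[-\pi/4,\pi/4]$ is the piecewise linear policy with slopes $(-\tan\alpha,\tan\alpha)$.

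The angle $0$ gives the max-scheduling/mean-estimation pair of [1]. The angle $\alpha$ rotates its decision regions by $\alpha$. The packet still contains an unprocessed measurement.

**Definition 2 (random pinwheel policy).** Let $\mu$ be the sum of Lebesgue measure on $[-A,A]$ and $\frac12\cot\vartheta\,(\delta_A+\delta_{-A})$. The random pinwheel policy draws its angle from the probability measure proportional to $\cos^2\alpha\,\mu(d\alpha)$.

**Theorem 1.** *The mean loss of the random pinwheel policy is at most $c^\star\|x\|^2$ at every $x\in\mathbb R^2$. If $\Sigma=\sigma^2I$, this policy is minimax and*
$$\mathcal W(\Sigma)=\mathcal V^{\rm rand}(\Sigma)=\mathcal V^{\rm lin}(\Sigma)=2c^\star\sigma^2.$$
*In particular, $c^\star$ is the smallest constant $c$ such that $\mathcal J^\star(P)\le c\,\mathbf E\|X\|^2$ for every source $P$.*

**Theorem 2.** *If $\sigma_1^2=\sigma_2^2$, then for every $\rho\in(-1,1)$,*
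$$\mathcal W(\Sigma)=\mathcal V^{\rm rand}(\Sigma)=\mathcal V^{\rm lin}(\Sigma).$$
*Some randomized piecewise linear policy with slopes in $[-1,1]^2$ is minimax.*

**Remark 1.** For equal variances, a designer who knows the entire distribution and may use any measurable estimator has the same worst case as one who knows only the covariance and draws two slopes at random.

## IV. Uncorrelated observations with equal variances

The lower bounds rest on an elementary inequality. For all real $u,v,p$,
$$\min\{u,v\}\ge p-(p-u)_+-(p-v)_+,\tag{2}$$
with equality when $p$ lies between $u$ and $v$. Applied to the loss, (2) separates $\eta_1$ from $\eta_2$. The first lemma will let us choose one $p$ that gives equality for a whole family of policies.

**Lemma 1 (Oppositely ordered slopes).** *Let $a,b\in[-1,1]^2$ satisfy $(a_1-b_1)(a_2-b_2)\le0$. Then*
$$\mathcal L_a(x)\le\max\{e_1(x;b_1),e_2(x;b_2)\},\qquad x\in\mathbb R^2.$$

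*Proof.* The statement is invariant under $x\mapsto-x$, under $(x_2,a,b)\mapsto(-x_2,-a,-b)$, and under exchange of the indices. We may thus assume $x_1\ge x_2\ge0$. Then $x_1-tx_2\ge x_1-x_2\ge0$ for $|t|\le1$.

If $a_1\ge b_1$, then $e_1(x;a_1)\le e_1(x;b_1)$. Otherwise $a_2\ge b_2$, and there are two cases. If $x_2-a_2x_1\ge0$, then $e_2(x;a_2)\le e_2(x;b_2)$. If not, then $0<a_2x_1-x_2\le x_1-x_2$, so $e_2(x;a_2)\le e_1(x;b_1)$. ∎

**Definition 3 (scale-free sources).** A *shape* is a bounded exchangeable random vector $Z$ with $\mathbf P(Z_1Z_2=0)=0$. For $n>1$, let $R_n$ be independent of $Z$, with density proportional to $|r|^{-3}$ on $1\le|r|\le n$. We write $P_n^Z$ for the law of $R_nZ/\sqrt{\mathbf E R_n^2}$.

The source $P_n^Z$ has mean zero and covariance $\mathbf E[ZZ^{\mathsf T}]$. Weighting the law of $R_n$ by $r^2/\mathbf ER_n^2$ gives the probability measure
$$\lambda_n(dr)=\frac{dr}{2|r|\ln n},\qquad 1\le|r|\le n.$$
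Under $\lambda_n$ the sign of $r$ is fair and $\ln|r|$ is uniform. Hence, for every $t\ne0$ and every Borel $f:\mathbb R\to[0,1]$,
$$\Big|\int f(tr)\,\lambda_n(dr)-\int f(r)\,\lambda_n(dr)\Big|\le\min\Big\{1,\frac{|\ln|t||}{\ln n}\Big\}.\tag{3}$$

Let $\mathbb T$ be the convex set of continuous functions $\mathcal T:\mathbb R^2\to[0,\infty)$ with $\mathcal T(x_1,x_2)=\mathcal T(x_2,x_1)$. Given a shape $Z$ and $\mathcal T\in\mathbb T$, define
$$\mathcal G_{\mathcal T}(t)=\mathbf E\big(\mathcal T(Z)-e_1(Z;t)\big)_+=\mathbf E\big(\mathcal T(Z)-e_2(Z;t)\big)_+.$$
The two expectations agree by exchangeability.

**Lemma 2 (Lower bound for all measurable policies).** *For every shape $Z$ and every $\mathcal T\in\mathbb T$,*
$$\liminf_{n\to\infty}\mathcal J^\star(P_n^Z)\ge\mathbf E\,\mathcal T(Z)-2\max_{|t|\le1}\mathcal G_{\mathcal T}(t).$$

*Proof.* If $|t|>1$, then $e_1(x;t)=t^2e_2(x;1/t)\ge e_2(x;1/t)$, so $\mathcal G_{\mathcal T}(t)\le\mathcal G_{\mathcal T}(1/t)$. The maximum of $\mathcal G_{\mathcal T}$ on $[-1,1]$ is therefore its maximum on $\mathbb R$.

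Rescaling a source and a policy together multiplies the cost by the square of the scale. Thus
$$\mathcal J^\star(P_n^Z)=\inf_\eta\ \mathbf E\int\frac{\mathcal L_\eta(rZ)}{r^2}\,\lambda_n(dr).$$
Fix $\eta$ and let $s_i(\xi)=\eta_i(\xi)/\xi$ for $\xi\neq0$. When $z_1z_2\ne0$, inequality (2) gives
$$\frac{\mathcal L_\eta(rz)}{r^2}\ge\mathcal T(z)-\big(\mathcal T(z)-e_1(z;s_1(rz_2))\big)_+-\big(\mathcal T(z)-e_2(z;s_2(rz_1))\big)_+.$$
Each positive part lies in $[0,\mathcal T(z)]$. By (3), replacing $s_1(rZ_2)$ with $s_1(r)$ changes the mean of the first one by at most
$$\mathbf E\Big[\mathcal T(Z)\min\Big\{1,\frac{|\ln|Z_2||}{\ln n}\Big\}\Big].$$
This quantity does not depend on $\eta$, and it tends to zero by dominated convergence. After the replacement the mean is $\int\mathcal G_{\mathcal T}(s_1(r))\lambda_n(dr)\le\max\mathcal G_{\mathcal T}$. The second positive part is bounded in the same way. ∎

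*Proof of Theorem 1.* Write the polar angle of $x$ as $\pi/4+\varphi+k\pi/2$, where $k$ is an integer and $|\varphi|\le\pi/4$. The loss of the pinwheel policy of angle $\alpha$ is
$$\mathcal L_{(-\tan\alpha,\tan\alpha)}(x)=\|x\|^2\,\frac{1-|\sin2(\varphi-\alpha)|}{2\cos^2\alpha}.\tag{4}$$
Since $\int_0^y\sin2u\,du=\sin^2y$ and $A<\pi/4$, we have
$$\mathcal H(\varphi):=\int_{-A}^A|\sin2(\varphi-\alpha)|\,d\alpha=\begin{cases}1-\cos\vartheta\cos2\varphi,&|\varphi|\le A,\\ \sin\vartheta\,\sin2|\varphi|,&A\le|\varphi|\le\pi/4.\end{cases}\tag{5}$$
In both cases $\mathcal H(\varphi)\le1-\cos\vartheta\cos2\varphi$, because $\cos(\vartheta-2|\varphi|)\le1$.

*Upper bound.* Consider $\int|\sin2(\varphi-\alpha)|\,\mu(d\alpha)$. The two atoms contribute $\cos\vartheta\cos2\varphi$ when $|\varphi|\le A$, and $\cos^2\vartheta\,\sin2|\varphi|/\sin\vartheta$ otherwise. By (5), the integral equals $1$ in the first case and $\sin2|\varphi|/\sin\vartheta\ge1$ in the second.

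Using $\cos\vartheta=\vartheta-1$, we compute
$$\mu(\mathbb R)-1=(\vartheta-1)\Big(1+\frac1{\sin\vartheta}\Big),\qquad 2\int\cos^2\alpha\,\mu(d\alpha)=\vartheta+\frac{1+\cos\vartheta}{\sin\vartheta}=\vartheta\Big(1+\frac1{\sin\vartheta}\Big).$$
By (4), the mean loss at $x$ is at most $\|x\|^2$ times the ratio of these two numbers. The ratio is $c^\star$, so $\mathcal V^{\rm lin}(\sigma^2I)\le2c^\star\sigma^2$.

*Lower bound.* Let $Z$ be the unit vector of polar angle $\pi/4+\Phi+K\pi/2$, where $\Phi$ and $K$ are independent and uniform on $[-A,A]$ and $\{0,1,2,3\}$. This is a shape. Its law is invariant under $z_2\mapsto-z_2$, and $\mathbf E[ZZ^{\mathsf T}]=I/2$. Take
$$\mathcal T(x)=\max_{|t|\le1}\mathcal L_{(-t,t)}(x).$$
Exchanging the coordinates, or changing the sign of $x_2$, amounts to replacing $t$ by $-t$. Hence $\mathcal T\in\mathbb T$ and $\mathcal G_{\mathcal T}$ is even.

By Lemma 1, $\mathcal T(x)$ lies between $e_1(x;-t)$ and $e_2(x;t)$ for every $|t|\le1$, so (2) holds with equality. For $t=\tan\alpha$, equations (4) and (5) now give
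$$\mathbf E\,\mathcal T(Z)-2\mathcal G_{\mathcal T}(t)=\mathbf E\,\mathcal L_{(-t,t)}(Z)=\frac{\vartheta-\mathcal H(\alpha)}{\vartheta(1+\cos2\alpha)}\ge\frac{\vartheta-1+\cos\vartheta\cos2\alpha}{\vartheta(1+\cos2\alpha)}=c^\star.$$
Lemma 2 yields $\mathcal W(I/2)\ge c^\star$. Rescaling and (1) complete the proof. ∎

### A. An illustrative example

Take $\Sigma=I$. For the Gaussian source, (4) shows that the pinwheel of angle $\alpha$ costs $(1-2/\pi)/\cos^2\alpha$. This gives the middle column below.

| Policy | Cost for the Gaussian source | Worst-case cost |
|---|---|---|
| Open-loop | $1$ | $1$ |
| Max-scheduling/mean-estimation | $0.3634$ | $1$ |
| Random pinwheel | $0.4377$ | $0.4417$ |

The worst case of max-scheduling is reached by two independent random signs. Since $1-2/\pi<2c^\star$, the Gaussian source is not the hardest. The worst case is approached by the sources $P_n^Z$ of the proof, whose direction is uniform on four arcs of half-width $A\approx36.8^\circ$ centered on the diagonals.

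## V. The symmetric correlated case

For correlated measurements we obtain $\mathcal T$ from Fan's minimax theorem [12], in the following form. Let $\mathbb X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathbb Y$ be convex. If $\mathcal F:\mathbb X\times\mathbb Y\to\mathbb R$ is convex and continuous in its first argument and concave in its second, then
$$\min_{\mathbb X}\sup_{\mathbb Y}\mathcal F=\sup_{\mathbb Y}\min_{\mathbb X}\mathcal F.$$

**Definition 4 (opposite coupling).** Let $Q_1,Q_2$ be probability measures on $[-1,1]$ with quantile functions $q_1,q_2$. Their opposite coupling is $a(\omega)=(q_1(\omega),q_2(1-\omega))$, with $\omega$ uniform on $(0,1)$. Its *threshold* is
$$\mathcal T_{Q_1,Q_2}(x)=\operatorname*{ess\,sup}_\omega\mathcal L_{a(\omega)}(x).$$

**Lemma 3 (Properties of the threshold).** *The threshold is continuous, and it belongs to $\mathbb T$ if $Q_1=Q_2$. For every $x$ and almost every $\omega$, it lies between $e_1(x;a_1(\omega))$ and $e_2(x;a_2(\omega))$.*

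*Proof.* The functions $\mathcal L_a$, $a\in[-1,1]^2$, have a common Lipschitz constant on each bounded set. This gives continuity. If $Q_1=Q_2$, exchanging the coordinates of $x$ amounts to replacing $\omega$ by $1-\omega$. By definition, the threshold is almost surely at least the smaller error. Any two values of $a(\omega)$ satisfy the hypothesis of Lemma 1, so the threshold is at most the larger error. ∎

It follows that piecewise linear policies are globally optimal in the scale-free limit, whatever the shape.

**Proposition 1.** *For every shape $Z$,*
$$\lim_{n\to\infty}\mathcal J^\star(P_n^Z)=\min_{a\in[-1,1]^2}\mathbf E\,\mathcal L_a(Z).$$

*Proof.* The policy with slopes $a$ costs $\mathbf E\,\mathcal L_a(Z)$ on $P_n^Z$, which proves the upper bound.

For $\mathcal T\in\mathbb T$ and a probability measure $Q$ on $[-1,1]$, let
$$\mathcal F(Q,\mathcal T)=\mathbf E\,\mathcal T(Z)-2\int\mathcal G_{\mathcal T}\,dQ.$$
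This function is affine and continuous in $Q$ and concave in $\mathcal T$. Lemma 2 and Fan's theorem give
$$\liminf_{n\to\infty}\mathcal J^\star(P_n^Z)\ge\sup_{\mathcal T}\min_Q\mathcal F(Q,\mathcal T)=\min_Q\sup_{\mathcal T}\mathcal F(Q,\mathcal T).$$
Given $Q$, let $a(\omega)$ be the opposite coupling of $Q$ with itself. By Lemma 3 and the equality case of (2),
$$\mathcal F(Q,\mathcal T_{Q,Q})=\int_0^1\mathbf E\,\mathcal L_{a(\omega)}(Z)\,d\omega\ge\min_{a\in[-1,1]^2}\mathbf E\,\mathcal L_a(Z).\qquad∎$$

*Proof of Theorem 2.* Let $\mathbb M$ be the convex set of laws on the circle $\|z\|^2=\operatorname{tr}\Sigma$ with second-moment matrix $\Sigma$. Given $P\in\mathbb S(\Sigma)$, weight it by $\|x\|^2/\operatorname{tr}\Sigma$ and project it radially onto this circle. The result is a law $\nu\in\mathbb M$, and homogeneity gives $\int\mathcal L_a\,dP=\int\mathcal L_a\,d\nu$ for all $a$.

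Apply Fan's theorem to the laws of $a$ on $[-1,1]^2$ and to $\mathbb M$. It provides a randomized piecewise linear policy whose worst-case cost is at most
$$\gamma=\sup_{\nu\in\mathbb M}\ \min_{a\in[-1,1]^2}\int\mathcal L_a\,d\nu.\tag{6}$$
By (1), it remains to prove $\mathcal W(\Sigma)\ge\gamma$.

The inner minimum in (6) is concave in $\nu$ and invariant under exchange of the coordinates. Since the variances are equal, $\mathbb M$ is also invariant. The supremum may therefore be restricted to exchangeable laws.

Let $Z$ have such a law. Let $Y$ be independent of $Z$ and uniform on the ellipse $\{y:y^{\mathsf T}\Sigma^{-1}y\le4\}$, so that $Y$ is exchangeable with mean zero and covariance $\Sigma$. For $0<\varepsilon<1$, the vector $Z_\varepsilon=\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,Y$ is a shape with second-moment matrix $\Sigma$. By Proposition 1,
$$\mathcal W(\Sigma)\ge\min_{a\in[-1,1]^2}\mathbf E\,\mathcal L_a(Z_\varepsilon).$$
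As $\varepsilon\to0$, we have $\mathbf E\,\mathcal L_a(Z_\varepsilon)\to\mathbf E\,\mathcal L_a(Z)$ uniformly on $[-1,1]^2$. Hence $\mathcal W(\Sigma)\ge\gamma$. ∎

For equal variances, Problem 1 thus reduces to the game (6) between a circle and a square. Its value can be determined asymptotically for strongly correlated measurements.

**Theorem 3.** *Let $\sigma_1^2=\sigma_2^2$. As $|\rho|\to1$,*
$$\frac{\mathcal W(\Sigma)}{\mathcal J^{\rm open}(\Sigma)}=1-\frac{2+o(1)}{\ln\frac1{1-|\rho|}}.$$

*Proof.* See Appendix A. ∎

**Remark 2.** A Gaussian source behaves quite differently. The policy $\eta_1(\xi)=\eta_2(\xi)=\xi+\mathbf E|X_1-X_2|$ costs $(1-2/\pi)\,\mathbf E(X_1-X_2)^2$ on it. Its relative gain over open-loop scheduling tends to $2/\pi$ as $\rho\to1$.

## VI. Deterministic policies

For a known source, randomization does not lower the optimal cost. When only the covariance is known, it is needed to guarantee any gain.

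**Theorem 4.** *For every positive definite $\Sigma$, we have $\mathcal V^{\rm det}(\Sigma)=\mathcal J^{\rm open}(\Sigma)$.*

*Proof.* Suppose that a deterministic policy $\eta$ has worst-case cost $J<\mathcal J^{\rm open}(\Sigma)$. We first bound its loss at infinity by a quadratic form. We then find a piecewise linear policy that obeys the same bound, and derive a contradiction.

*Step 1.* Define
$$f(z)=\limsup_{|r|\to\infty}\mathcal L_\eta(rz)/r^2.$$
For a positive semidefinite matrix $C$, let $g(C)$ be the supremum of $\sum_kf(z^{(k)})$ over all finite decompositions $C=\sum_kz^{(k)}z^{(k)\mathsf T}$.

We claim that $g(\Sigma)\le J$. Fix a decomposition of $\Sigma$ and a number $p\in(0,1)$. Place mass $p/r_k^2$ at $r_kz^{(k)}$ for each $k$. These atoms have second-moment matrix $p\Sigma$, and their total mass and first moment vanish as all $|r_k|\to\infty$. For large $|r_k|$, they can therefore be completed by a Gaussian component to a law in $\mathbb S(\Sigma)$. Hence $p\sum_k\mathcal L_\eta(r_kz^{(k)})/r_k^2\le J$. Taking upper limits and letting $p\to1$ proves the claim.

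The function $g$ is nonnegative, superadditive and positively homogeneous. It is finite, because every $C$ has a positive multiple below $\Sigma$. Being concave, it has a supergradient $M$ at the interior point $\Sigma$. Homogeneity gives $g(C)\le\operatorname{tr}(MC)$, with equality at $C=\Sigma$. Thus
$$0\le f(z)\le z^{\mathsf T}Mz\quad\text{for all }z,\qquad\operatorname{tr}(M\Sigma)\le J.\tag{7}$$
Subtracting $(1-\rho^2)\sigma_i^2$ from the $i$-th diagonal entry of $\Sigma$ leaves a positive semidefinite matrix. Consequently $(1-\rho^2)\sigma_i^2M_{ii}\le J$, and so $M_{11},M_{22}<1$.

*Step 2.* Let $s_i(\xi)=\eta_i(\xi)/\xi$. Applying (7) to $z=(1,0)$ gives
$$\limsup_{|r|\to\infty}\min\{(1-\eta_1(0)/r)^2,\ s_2(r)^2\}<1.$$
So $|s_2(r)|\le1$ for all large $|r|$, and the same holds for $s_1$. Along a common sequence $n\to\infty$, the laws of $s_1,s_2$ under $\lambda_n$ therefore converge to probability measures $Q_1,Q_2$ on $[-1,1]$. Let $a(\omega)$ be their opposite coupling and $\mathcal T$ its threshold.

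Fix $z$ with $z_1z_2\ne0$, and a number $y>z^{\mathsf T}Mz$. By (7), for all large $|r|$, either $e_1(z;s_1(rz_2))\le y$ or $e_2(z;s_2(rz_1))\le y$. Inequality (3) and the portmanteau theorem for closed sets give
$$\mathbf P\big(e_1(z;a_1(\omega))\le y\big)+\mathbf P\big(e_2(z;a_2(\omega))\le y\big)\ge1.$$
If $\mathcal T(z)>y$, the intersection of these two events has probability zero by Lemma 3. Their union then has probability one, which means that $\mathcal T(z)\le y$, a contradiction.

Thus $\mathcal T(z)\le z^{\mathsf T}Mz$ off the axes. Choose $\omega$ such that $\mathcal L_{a(\omega)}\le\mathcal T$ on a countable dense set of such points. By continuity, $a=a(\omega)$ satisfies
$$\min\{e_1(z;a_1),e_2(z;a_2)\}\le z^{\mathsf T}Mz\qquad\text{for all }z.$$

*Step 3.* Yuan's lemma [13] states that if the maximum of two real quadratic forms is everywhere nonnegative, then some convex combination of them is everywhere nonnegative. Hence, for some $p\in[0,1]$,
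$$z^{\mathsf T}Mz\ge p\,e_1(z;a_1)+(1-p)\,e_2(z;a_2)\qquad\text{for all }z.$$
Integrate against any law in $\mathbb S(\Sigma)$. The mean of $e_i$ is at least $(1-\rho^2)\sigma_i^2$, so $\operatorname{tr}(M\Sigma)\ge\mathcal J^{\rm open}(\Sigma)$. This contradicts (7). ∎

**Remark 3.** When $\rho=0$, max-scheduling/mean-estimation never costs more than $\mathcal J^{\rm open}(\Sigma)$. It therefore has the best worst case of any deterministic policy. When the variances are also equal, shared randomness lowers that worst case by more than half.

## VII. Limits of piecewise linear estimators

Equal variances were used to reduce to exchangeable sources, for which slopes outside $[-1,1]$ can be discarded. The next result shows that this hypothesis cannot simply be removed from Theorem 2.

**Theorem 5.** *If $\rho=0$ and $\sigma_2/\sigma_1$ is sufficiently large, then $\mathcal V^{\rm rand}(\Sigma)<\mathcal V^{\rm lin}(\Sigma)$.*

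*Proof.* See Appendix B. ∎

**Remark 4.** The improving policy aims its guesses of $X_2$ at a sparse random grid. If the estimator nevertheless receives a value of $X_2$ near that grid, it learns that $X_1$ did not point there. It uses this information about the sign of $X_1$, which a linear estimator cannot do.

## VIII. Extensions

Suppose now that each sensor observes a vector in $\mathbb R^d$, and that a packet carries one whole vector with its index. A policy is a pair of Borel maps $\eta_i:\mathbb R^d\to\mathbb R^d$, and squared norms replace the squares in $\mathcal L_\eta$. Let $\zeta$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^d$, and put
$$m=\mathbf E|\zeta|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.$$
This number decreases with $d$ and equals $1/2$ for $d=3$.

**Theorem 6.** *Let $d\ge3$, and let $O$ be a shared, uniformly random orthogonal matrix. The policy*
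$$\eta_1(\xi)=-mO^{\mathsf T}\xi,\qquad\eta_2(\xi)=mO\xi$$
*has mean loss at most $\frac12(1-m^2)\|x\|^2$ at every $x\in\mathbb R^{2d}$. If $X_1,X_2$ are independent and uniform on the unit sphere, then $\mathcal J^\star=1-m^2$. Hence $\frac12(1-m^2)$ is the smallest constant $c$ such that $\mathcal J^\star(P)\le c\,\mathbf E\|X\|^2$ for every source $P$.*

*Proof.* For $d\geq3$, the density of $\zeta$ is proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$. It is symmetric, unimodal and log-concave.

*Upper bound.* By unimodality, $\zeta$ has the law of $SY$, where $Y$ is uniform on $[-1,1]$ and $S\ge0$ is independent of $Y$. Necessarily $\mathbf ES=2m$. For $r\ge0$, the mean $\mathbf E|b+rY|$ equals $(r^2+b^2)/(2r)$ if $|b|<r$, and $|b|$ otherwise. In both cases it is at least $\sqrt{r^2/4+b^2/2}$. Jensen's inequality then gives
$$\mathbf E|b+r\zeta|\ge\sqrt{m^2r^2+b^2/2}.\tag{8}$$

Let $\|x\|=1$, and put $u=\|x_1\|^2-\|x_2\|^2$ and $v=2\|x_1\|\|x_2\|$, so that $u^2+v^2=1$. The two squared errors sum to $1+m^2$, and their difference has the law of $(1-m^2)u+2mv\zeta$. Since $m\le1/2$, we have $(1-m^2)^2/2\ge4m^4$. By (8), the mean absolute difference is at least $2m^2$. The mean of the smaller error is therefore at most $(1-m^2)/2$.

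*Lower bound.* A log-concave density has a unique mean-square optimal two-level quantizer [14]. For $\zeta$, symmetry forces its levels to be $\pm m$, with distortion $\mathbf E\zeta^2-m^2$. Replacing $\zeta$ by its conditional means on an event $\mathfrak E$ and on its complement cannot do better. If $\mathbf P(\mathfrak E)=p$, this says that
$$\big(\mathbf E[\zeta\mathbf 1_{\mathfrak E}]\big)^2\le m^2p(1-p).\tag{9}$$

Consider any policy for the independent spherical source, and let $p_i=\mathbf P(U=i\mid X_i)$. Given $X_1$, every unit projection of $X_2$ has the law of $\zeta$. When $p_1>0$, completing the square and using (9) gives
$$\mathbf E\big[\|X_2-\eta_2(X_1)\|^2\mathbf 1_{U=1}\mid X_1\big]\ge p_1-\frac{\|\mathbf E[X_2\mathbf 1_{U=1}\mid X_1]\|^2}{p_1}\ge p_1-m^2(1-p_1).$$
The final bound also holds when $p_1=0$. Add the corresponding bound for $U=2$ and use $\mathbf Ep_1+\mathbf Ep_2=1$. The cost is at least $1-m^2$, which matches the upper bound because $\|X\|^2=2$. ∎

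## IX. Conclusions

For two scalar measurements with equal variances, the worst case of observation-driven scheduling is governed by piecewise linear policies with shared randomness. When the measurements are also uncorrelated, the value, a minimax policy and an asymptotically hardest family of sources are all explicit. Deterministic policies guarantee no gain over open-loop scheduling. For uncorrelated measurements with very unequal variances, nonlinear estimators are needed.

*Opportunities for future work.* For equal variances and $0<|\rho|<1$, we have characterized the value by (6) but have not found a closed form. We have not determined $\mathcal W$ or $\mathcal V^{\rm rand}$ for unequal variances. The sharp distribution-free constant is now known for $d=1$ and $d\ge3$, but not for $d=2$. The hardest pair of independent scalar sources is also not identified here, and neither is the globally optimal policy for the Gaussian source of [1].

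## Appendix A. Proof of Theorem 3

By rescaling and changing the sign of $X_2$, assume that $\sigma_1=\sigma_2=1$ and $\rho=1-\varepsilon$ with $\varepsilon\to0$. Put $\ell=\ln(1/\varepsilon)$. Since $\mathcal J^{\rm open}=2\varepsilon(1-\varepsilon/2)$, we must show that $\mathcal W=2\varepsilon\big(1-(2+o(1))/\ell\big)$.

*Upper bound.* Let $\Delta=x_1-x_2$, $b_0=\sqrt\varepsilon/\ell$ and $\Lambda=\ln(4/b_0)=(\frac12+o(1))\ell$. We mix two policies, each of which has loss at most $\Delta^2$ everywhere.

The first has slopes $(1+B,1)$, where $B$ has density $1/(2\Lambda|b|)$ on $b_0\le|b|\le4$. Its loss is $\min\{(\Delta-Bx_2)^2,\Delta^2\}$. If $0<|\Delta|\le2|x_2|$, the substitution $y=bx_2/\Delta$ shows that its mean saving relative to $\Delta^2$ is
$$\frac{\Delta^2}{2\Lambda}\int_{b_0|x_2/\Delta|}^\infty(2-y)_+\,dy\ge\frac{\Delta^2-b_0|\Delta x_2|}{\Lambda}.$$
The second has slopes $(1,0)$. It saves at least $3\Delta^2/4$ when $|\Delta|>2|x_2|$.

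Use the second policy with probability $2/\Lambda$. At every $x$, the mean loss is then at most
$$\Delta^2-\Big(1-\frac2\Lambda\Big)\frac{\Delta^2-b_0|\Delta x_2|}{\Lambda}.$$
Every law in $\mathbb S(\Sigma)$ has $\mathbf E\Delta^2=2\varepsilon$ and, by Cauchy–Schwarz, $b_0\mathbf E|\Delta X_2|\le\sqrt2\,\varepsilon/\ell$. The upper bound follows.

*Lower bound.* Define
$$\psi(u)=\frac{2u-1}{2\sqrt{u(1-u)}},\qquad\text{so that}\qquad\int_u^1\psi=\sqrt{u(1-u)}.$$
Let $Y$ be the value of $\psi$ at a uniform point of $(0,1)$, clipped to $[-K,K]$ with $K=1/(\ell^2\sqrt\varepsilon)$. This variable is symmetric, and $\mathbf P(|Y|>y)=1-y/\sqrt{1+y^2}$ for $0\le y<K$. Therefore
$$\mathbf EY^2=\ln K+O(1)=(\tfrac12+o(1))\ell.$$

The function $\psi$ is increasing and odd about $1/2$. For any event $\mathfrak E$ of probability $p$, it follows that
$$|\mathbf E[Y\mathbf 1_{\mathfrak E}]|\le\int_{\max\{p,1-p\}}^1\psi=\sqrt{p(1-p)}.$$
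Conditioning on $\mathfrak E$ and its complement removes $(\mathbf E[Y\mathbf 1_{\mathfrak E}])^2/(p(1-p))\le1$ from the variance. So every two-level quantizer of $Y$ has distortion at least $\mathbf EY^2-1$.

Let $N$ be the positive multiple of $Y$ with $\mathbf EN^2=\varepsilon/(2-\varepsilon)$. For small $\varepsilon$ we have $|N|\le\ell^{-2}$. With $\beta=\sqrt{1-\varepsilon/2}$, the vector $Z=\beta(1+N,1-N)$ is a shape whose second-moment matrix is $\Sigma$.

For $a\in(-1,1]^2$, put $t_i=(1-a_i)/(1+a_i)\ge0$. Then
$$\mathcal L_a(Z)=4\beta^2\min\Big\{\Big(\frac{t_1+N}{1+t_1}\Big)^2,\Big(\frac{t_2-N}{1+t_2}\Big)^2\Big\}.$$
Each fraction is nonnegative and increasing in $t_i$ for $t_i\ge\ell^{-2}$. In a lower bound we may thus assume $t_1,t_2\le\ell^{-2}$. The quantizer bound and $4\beta^2\mathbf EN^2=2\varepsilon$ give
$$\mathbf E\,\mathcal L_a(Z)\ge\frac{2\varepsilon}{(1+\ell^{-2})^2}\Big(1-\frac1{\mathbf EY^2}\Big)=2\varepsilon\Big(1-\frac{2+o(1)}\ell\Big).$$
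By continuity this holds for all $a\in[-1,1]^2$. Proposition 1 completes the proof. ∎

## Appendix B. Proof of Theorem 5

Rescale so that $\sigma_1^2=1$ and $\sigma_2^2=\tau^2/3$. All $o(1)$ terms refer to $\tau\to\infty$.

*A lower bound for piecewise linear policies.* Let $X$ be $(1,\tau Y)$ multiplied by an independent fair sign, where $Y$ is uniform on $[-1,1]$. Its law belongs to $\mathbb S(\Sigma)$. Fix slopes $a$, write $e_i=e_i(X;a_i)$, and put $k=\tau|a_1|$.

If $k>4$ and $\tau\ge8$, then $\mathbf P(e_1\le4)\le1/2$ and $\mathbf P(e_2\le4)\le1/4$. The cost is then at least $1$. If $k\le4$, we use $\mathcal L_a=e_1-(e_1-e_2)_+$ and $e_1\le(1+k)^2$. The cost is at least
$$1+\frac{k^2}3-\frac1{2\tau}\int_{\mathbb R}\big((1+k)^2-s^2\big)_+\,ds=1+\frac{k^2}3-\frac{2(1+k)^3}{3\tau}.$$
Since $(1+k)^3\le1+31k$ on $[0,4]$, minimizing over $k$ gives
$$\mathcal V^{\rm lin}(\Sigma)\ge1-\frac2{3\tau}-O(\tau^{-2}).\tag{10}$$

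*Two randomized policies.* Each policy below has a mean loss $\bar{\mathcal L}$ with $\bar{\mathcal L}(rx)=r^2\bar{\mathcal L}(x)$ for all $r\ne0$. We describe it by its gain
$$\mathcal K_\tau(u)=\tau\big(1-\bar{\mathcal L}(1,\tau u)\big),\qquad u\in\mathbb R.$$

The first policy has slopes $(0,\tau B)$, where $B$ has a continuous, compactly supported density $h$. Its gain satisfies
$$\mathcal K_\tau(u)=\int(1-s^2)_+\,h(u-s/\tau)\,ds=\tfrac43h(u)+o(1)\tag{11}$$
uniformly in $u$.

The second policy uses the grid $\{2^{j+\omega}:j\in\mathbb Z\}$, with $\omega$ uniform on $[0,1)$. For $\xi\ne0$, let $y(\xi)$ be the grid point in $(|\xi|/2,|\xi|]$. Call $\xi$ *marked* if $\big||\xi|-\tau y\big|\le y$ for some grid point $y$. Set $\eta_1(0)=\eta_2(0)=0$ and
$$\eta_2(\xi)=\tau\operatorname{sgn}(\xi)\,y(\xi),\qquad\eta_1(\xi)=\begin{cases}-\xi/\tau&\text{if }\xi\text{ is marked},\\0&\text{otherwise}.\end{cases}$$
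These functions are odd and the law of the grid is invariant under dilations, so the mean loss is homogeneous as required.

For $\tau>3$, each $\xi\ne0$ is marked with probability
$$\log_2\frac{\tau+1}{\tau-1}=\frac{\kappa+o(1)}\tau,\qquad\kappa=\frac2{\ln2}.$$
At $x=(1,\tau u)$, sending $x_2$ costs $(1+u)^2$ if $x_2$ is marked and $1$ otherwise. Hence $\mathcal K_\tau(u)\ge-(\kappa+o(1))(2u+u^2)$ for all $u$.

A better bound holds on $\mathbb I=[\frac12+\delta,1-\delta]$, where $\delta>0$ is small and fixed. For $u\in\mathbb I$ and large $\tau$, only the grid point $y(1)$ can mark $\tau u$. If it does, sending $x_1$ costs $\tau^2(u-y(1))^2\le1$. In all cases the loss is therefore at most $\min\{1,\tau^2(u-y(1))^2\}$. The density of $y(1)$ is $1/(y\ln2)$ on $(\frac12,1]$. Computing as in (11), we obtain, uniformly in $u\in\mathbb R$,
$$\mathcal K_\tau(u)\ge g(u)-o(1)(1+u^2),\qquad g(u)=\begin{cases}\dfrac4{3u\ln2},&u\in\mathbb I,\\[4pt]-\kappa(2u+u^2),&u\notin\mathbb I.\end{cases}\tag{12}$$
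As $\delta\to0$, the integral $\int_{-1}^1g$ tends to $4/3+3\kappa/8>7/3$. Fix $\delta$ so that $\int_{-1}^1g>7/3$.

*The mixture.* Since $|g(u)|\le C(1+u^2)$ for some constant $C$, as $p\downarrow0$ we have
$$\int_{\mathbb R}\Big(1+\frac p2-u^2-pg(u)\Big)_+du=\frac43+p\Big(1-\int_{-1}^1g\Big)+O(p^2).$$
Fix $p\in(0,1/\kappa)$ so small that this integral is less than $\frac43(1-p)$. The integrand is piecewise continuous and compactly supported. It is therefore bounded above by $\frac43(1-p)h$ for some continuous, compactly supported probability density $h$.

Use the second policy with probability $p$, and otherwise the first policy with this $h$. By (11) and (12), the gain is at least $1+p/2-u^2-o(1)(1+u^2)$. For $x_1\ne0$, homogeneity gives
$$\bar{\mathcal L}(x)\le x_1^2-\frac1\tau\Big[\Big(1+\frac p2-o(1)\Big)x_1^2-(1+o(1))\frac{x_2^2}{\tau^2}\Big],$$
with error terms independent of $x$. The bound also holds for $x_1=0$, where the mean loss is at most $p(\kappa+o(1))x_2^2/\tau^3$.

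Integrating against any law in $\mathbb S(\Sigma)$ yields
$$\mathcal V^{\rm rand}(\Sigma)\le1-\frac{2/3+p/2-o(1)}\tau.$$
For large $\tau$, this is smaller than the right-hand side of (10). ∎
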